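\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{exmp}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\jb}[1]{\langle #1\rangle}

\title{Convergence and implicit bias of wide nonlinear networks\\ at arbitrarily large learning rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural networks are often trained with a learning rate at which every minimum near the initialization is unstable. Existing proofs that training still converges concern linear or very small models, or are local. We give a global proof for wide nonlinear networks with any number of samples. It applies to convex Lipschitz losses that attain their minimum, such as the logistic loss with conflicting or smoothed labels. For every learning rate $\eta$, a sufficiently wide randomly initialized network converges with high probability to a global minimum, under gradient descent and under mini-batch SGD with any reshuffling. The result covers sums of homogeneous rectified branches of any depth. It also covers two-layer softplus, GELU and SiLU networks whose activation is sharp enough for the given $\eta$. Above the stability threshold, gradient descent at width $m$ leaves the kernel regime, and its final sharpness is at most $2/\eta$. For losses whose curvature peaks at the minimizer, the final sharpness is $2/\eta-O(m^{-1/2})$. The linearized network, at the same learning rates, almost never converges.
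\end{abstract}

\section{Introduction}

Gradient descent finds global minima of wide neural networks. The standard explanation is that such a network stays close to its linearization, which is governed by the neural tangent kernel (NTK) \cite{jacot,du,chizat19}. When the loss attains its minimum, this explanation needs a learning rate $\eta<2/S_0$, where $S_0$ is the sharpness (top Hessian eigenvalue) of the linearized problem at its minimum. In practice larger learning rates often work better.

What does a wide network do when $\eta>2/S_0$? Lewkowycz et al.\ \cite{lewkowycz} distinguished three phases for the squared loss:
(i) a \textbf{lazy phase} below the threshold;
(ii) a \textbf{catapult phase} above it, in which training starts out unstable and ends at a flatter minimum;
(iii) a \textbf{divergent phase}, beginning at a constant multiple of the threshold.
Cohen et al.\ \cite{cohen21} later observed that the sharpness tends to settle near $2/\eta$, the \emph{edge of stability}.

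Huang, Du, Xu and Liu \cite{huang} took up the question for the logistic loss and found that the catapult phase is tied to non-separable data. Their analysis treats a linear network with one hidden layer, trained on one input that carries both labels. They left open general non-separable data, nonlinear networks and stochastic gradient descent (SGD).

Two obstacles arise. Far above the threshold the outputs oscillate with large amplitude, and even for logistic regression the oscillation can be chaotic \cite{meng}. Moreover, the oscillation cannot stop until the kernel has changed by an amount comparable to its size, so the proof must follow the network outside the kernel regime. We overcome both obstacles for the networks of Section~\ref{sec:setup}. Our contributions are as follows.
\begin{itemize}
\item For every learning rate, gradient descent and mini-batch SGD converge to a global minimum once the network is wide enough (Theorem~\ref{thm:conv}). So for Lipschitz losses the divergent phase recedes to infinity. For gradient descent, the excess risk summed over all time is at most $\E|\Theta_0|^2/\eta$, where $\Theta_0$ is the initial parameter.
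\item Above the threshold, the limiting sharpness lies between $2\kappa/\eta-O(m^{-1/2})$ and $2/\eta$, where $m$ is the width and $\kappa\in(0,1]$ is an explicit constant of the loss (Theorem~\ref{thm:sharp}). We have $\kappa=1$ for the data of \cite{huang} and for log-cosh regression with arbitrary targets. In these cases training from random initialization ends at the edge of stability.
\item The convergence is due to feature learning. The linearized model fails to converge (Proposition~\ref{prop:lin}). The network needs at least order $m$ steps to stabilize, and its units move by order one in mean square (Corollary~\ref{cor:cat}).
\end{itemize}

\section{Related Work}

\paragraph{Implicit bias on separable data.}
With small steps, gradient descent on the logistic loss is biased toward large margins \cite{soudry,lyu}. Arbitrary step sizes have been analyzed for logistic regression \cite{wu23,wu24}, for two-layer networks under separability assumptions \cite{wu24,cai}, and for SGD \cite{emm}. In these results the infimum lies at infinity, where the curvature vanishes, so even a fixed kernel becomes stable. In our setting the curvature at the optimal outputs is positive, and only a change of the kernel can restore stability.

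\paragraph{Neural tangent kernel.}
With the kernel frozen, our problem is convex and resembles logistic regression on non-separable data. Meng et al.\ \cite{meng} exhibit period doubling and chaos there, and construct stable cycles even below the threshold. Mean-field theory \cite{chizat18} allows the kernel to move, but describes gradient flow.

\paragraph{Catapult phase and edge of stability.}
Besides \cite{huang}, the closest works are those of Ahn et al.\ \cite{ahn23} and Song and Yun \cite{song}. They also use convex Lipschitz losses and prove a limiting sharpness near $2/\eta$. The first treats the scalar objective $\ell(xy)$. The second treats a two-layer linear network on one sample, and also a single nonlinear neuron with squared loss; it studies wide nonlinear networks and multiple samples experimentally. For the squared loss there are results on matrix factorization \cite{wang}, on quadratic models and certain two-layer homogeneous networks in a window of learning rates \cite{zhu,meltzer}, and on spikes of SGD in a simplified model \cite{gess}. Self-stabilization \cite{damian} is proved under assumptions on the trajectory, and central flows \cite{cohen25,berthier} are derived formally. The recent convergence theorems of \cite{mac25,mac26,gan} start near a minimum whose sharpness is close to $2/\eta$. For losses that attain their minimum, we know of no earlier global convergence theorem for nonlinear networks on many samples at an arbitrary multiple of the threshold.

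\paragraph{Borrowed techniques.}
Large steps are known to shrink norms or imbalances of the weights \cite{wang,ahn23,meltzer} and to induce a drift toward lower sharpness \cite{damian}. We use both ideas. Our change of variables is the classical one for highly oscillatory controls \cite{sussmann}. Our bound on the outputs is a smooth relative of the perceptron cycling theorem \cite{block}. The upper bound $2/\eta$ on the sharpness of a limit follows the standard argument of \cite{lee,ahn22}; the difficulty is to prove that a limit exists.

\section{Background}

\subsection{Setup}\label{sec:setup}

Let $x_1,\dots,x_n\in\R^d$ be the distinct training inputs. A network of width $m$ is a sum of units $\phi(\theta_j;x)$ in the NTK parameterization. With $\Theta=(\theta_1,\dots,\theta_m)\in(\R^p)^m$ and $\phi_i=\phi(\cdot\,;x_i)$, the outputs and the risk are
\begin{equation}
f_i(\Theta)=\frac1{\sqrt m}\sum_{j=1}^m\phi_i(\theta_j),\qquad \cL(\Theta)=\sum_{i=1}^n\ell_i(f_i(\Theta)).
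\end{equation}
Here $\ell_i$ collects the loss of all samples with input $x_i$, including any normalizing factor. We write $|\cdot|$ for Euclidean and operator norms. The first coordinate of $\theta$ is the output weight $a$, and $U$ denotes the reflection that changes its sign. We study two kinds of unit.

\paragraph{Model A (two-layer networks).}
Here $\theta=(a,w)$ and $\phi(\theta;x)=a\,\sigma_\tau(w\cdot x)$, where $\sigma_\tau(z)=\tau\sigma(z/\tau)$ and $\sigma$ is softplus, GELU or SiLU. The temperature $\tau\in(0,1]$ does not depend on the width. For this model we put $L=2$.

\paragraph{Model B (homogeneous branches).}
Each $\phi_i$ is $C^2$ with locally Lipschitz Hessian, is positively homogeneous of a common degree $L>2$, and satisfies $\phi_i(U\theta)=-\phi_i(\theta)$.

\medskip
All parameters are trained, by
\begin{equation}\label{eq:gd}
\Theta_{t+1}=\Theta_t-\eta\sum_{i=1}^n g_{t,i}\nabla f_i(\Theta_t),\qquad g_{t,i}=b_{t,i}\,\ell_i'(f_i(\Theta_t)).
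\end{equation}
The batch weights $b_{t,i}$ are arbitrary, except that for some integer $E\ge1$,
\begin{equation}\label{eq:batch}
0\le b_{t,i}\le E,\qquad \sum_{s=t}^{t+E-1}b_{s,i}\ge1\qquad\text{for all }t,i.
\end{equation}
Gradient descent (GD) is the case $b\equiv1$. SGD that splits the inputs into $B$ batches in each epoch, in any order and with weight $B$, satisfies \eqref{eq:batch} with $E=2B$. Learning rate schedules that stay between two positive constants are also included.

\begin{ass}\label{ass:init}
The units $\theta_{j,0}$ are i.i.d.\ with a $U$-invariant law $\rho$, which has a density that is positive near the origin. In Model A, $\E_\rho e^{c|\theta|^2}<\infty$ for some $c>0$. In Model B, $\rho$ has bounded support.
\end{ass}

Centered uniform and truncated Gaussian initializations are allowed in both models, and Gaussian initialization is allowed in Model A. The NTK is
\[
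K_{ik}(\Theta)=\frac1m\sum_{j=1}^m\nabla\phi_i(\theta_j)\cdot\nabla\phi_k(\theta_j),\qquad K_t=K(\Theta_t).
\]

\subsection{Separation Conditions of Dataset}

A wide nonlinear network can fit any labels on distinct inputs. Non-separability therefore becomes a condition on each input: its loss must have a finite minimizer.

\begin{ass}\label{ass:loss}
Each $\ell_i$ is convex and real-analytic, $\ell_i'$ and $\ell_i''$ are bounded, and $\ell_i$ has a minimizer $f_i^*$ with $h_i=\ell_i''(f_i^*)>0$.
\end{ass}

We set $\cL^*=\sum_i\ell_i(f_i^*)$, $H=\operatorname{diag}(h_i)$, and
\begin{equation}\label{eq:kappa}
S_t=\lambda_{\max}\big(H^{1/2}K_tH^{1/2}\big),\qquad
\kappa=\min_i\,\inf_{z\ne0}\frac{h_i\,z}{\ell_i'(f_i^*+z)}.
\end{equation}
Note that $\min_i (h_i/\sup\ell_i'')\le\kappa\le1$. Wherever $f=f^*$, the top eigenvalue of $H^{1/2}KH^{1/2}$ equals the sharpness $\lambda_{\max}(\nabla^2\cL)$.

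\begin{exmp}\label{ex:loss}
Let $\ell_i(z)$ be a positive multiple of $y_i\log(1+e^{-z})+(1-y_i)\log(1+e^{z})$, with $y_i\in(0,1)$. This is the logistic loss with conflicting labels, smoothed labels or distillation targets, and $\kappa\ge\min_i4y_i(1-y_i)$. The degenerate dataset of \cite{huang} is the case $n=1$, $y_1=\frac12$, where $\kappa=1$. The regression losses $\log\cosh(z-f_i^*)$ and $\sqrt{1+(z-f_i^*)^2}$ have $\kappa=1$ for all targets.
\end{exmp}

We also ask that a single unit can separate each input from the others.

\begin{ass}\label{ass:data}
For each $i$ the following holds. In Model A, $x_i\ne0$ and
\begin{equation}\label{eq:exposed}
\text{there is }w_i^\circ\text{ with }w_i^\circ\cdot x_i=0\text{ and }w_i^\circ\cdot x_k<0\text{ for all }k\ne i.
\end{equation}
In Model B, there is a point $\theta_i^\circ$ near which all $\phi_k$ with $k\ne i$ vanish, such that $\nabla\phi_i(\theta_i^\circ)=0$ but $\nabla\phi_i$ does not vanish identically on any neighborhood of $\theta_i^\circ$.
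\end{ass}

\begin{exmp}\label{ex:data}
Condition \eqref{eq:exposed} holds for linearly independent inputs. It also holds for any number of distinct unit vectors $z_i$ with a bias coordinate appended: if $x_i=(z_i,1)$, take $w_i^\circ=(z_i,-1)$.
\end{exmp}

\begin{exmp}\label{ex:deep}
Let $\sigma(z)=\max(z,0)^3$ and $\phi(\theta;x)=a\,\sigma(W_J\,\sigma(\cdots\sigma(W_1x)))$, with any depth $J\ge1$, fixed inner widths, and $W_J$ a row vector. This is an instance of Model B. If the inputs are nonzero and satisfy \eqref{eq:exposed}, then Assumption~\ref{ass:data} holds: set every row of $W_1$ to $w_i^\circ$ and all other weights to $1$.

For $J\ge2$ it holds for \emph{arbitrary} distinct inputs $x_i=(z_i,1)$, provided the first layer has $2d-1$ neurons. Let these neurons compute $\sigma(\pm(z-z_i)_l)$ for $l\le d-1$, and $\sigma(1)$. Give each second-layer neuron weight $0$ on the last of them and weight $-1$ on the others, and set all later weights to $1$.
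\end{exmp}

\section{Theoretical results}

\subsection{Convex Optimization}

We first record what the linearized network does. Its outputs follow GD with a fixed kernel.

\begin{prop}\label{prop:lin}
Let Assumption~\ref{ass:loss} hold, let $K\succ0$, and let $f_{t+1}=f_t-\eta K(\ell_i'(f_{t,i}))_{i\le n}$.
\begin{enumerate}
\item For every $\eta>0$, the sequence $f_t$ is bounded.
\item If $\eta\,\lambda_{\max}(H^{1/2}KH^{1/2})>2$, then for almost every $f_0$ the risk does not converge to $\cL^*$.
\end{enumerate}
\end{prop}

The instability is well known; see \cite{meng}. The linearized model oscillates forever. In the network, the same oscillation slowly changes the kernel.

\subsection{Non-convex Optimization}

Constants below may depend on the inputs, the losses, the unit, $\rho$, $\eta$, $E$ and the failure probability $\nu$. They never depend on $m$ or $t$.

\begin{thm}[Convergence at every learning rate]\label{thm:conv}
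Let Assumptions~\ref{ass:init}--\ref{ass:data} hold, and fix any $\eta>0$, $E\ge1$ and $\nu\in(0,1)$. There is $\tau_0>0$ such that, for Model A with any fixed $\tau\le\tau_0$ and for Model B, there are $m_0$ and $C$ with the following property. If $m\ge m_0$, then with probability at least $1-\nu$ over $\Theta_0$, simultaneously for all batch weights satisfying \eqref{eq:batch}:
\begin{enumerate}
\item The iterates converge to a global minimizer $\Theta_\infty$, and $\cL(\Theta_\infty)=\cL^*$.
\item $\sup_t\cL(\Theta_t)\le C$ and $\sum_{t\ge0}(\cL(\Theta_t)-\cL^*)\le Cm$.
\item For GD,
\[
\sum_{t=0}^\infty\big(\cL(\Theta_t)-\cL^*\big)\le\frac{\E|\Theta_0|^2}{\eta}.
\]
\end{enumerate}
\end{thm}

The last bound has the form of the classical bound for a convex function and a \emph{small} step. Its right side involves neither the data nor the smallest eigenvalue of the kernel. The next theorem describes which minimum is selected.

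\begin{thm}[Limiting sharpness]\label{thm:sharp}
In the setting of Theorem~\ref{thm:conv}, with probability at least $1-\nu$, the limit of GD satisfies
\[
\min\Big\{S_0,\frac{2\kappa}{\eta}\Big\}-\frac{C}{\sqrt m}\ \le\ \lambda_{\max}\big(\nabla^2\cL(\Theta_\infty)\big)\ \le\ \frac2\eta .
\]
\end{thm}

Let $\bar S=\lambda_{\max}(H^{1/2}\,\E K_0\,H^{1/2})$, so that $2/\bar S$ is the stability threshold at infinite width. In Model A, $\bar S$ tends to its positive value for ReLU as $\tau\to0$, by dominated convergence. Hence in both models $\eta$ can be an arbitrarily large multiple of the threshold.

\begin{cor}[Catapult phase]\label{cor:cat}
In the setting of Theorem~\ref{thm:conv}, let $\eta>2/\bar S$. There is $c>0$ such that for large $m$, with probability at least $1-\nu$, GD satisfies:
\begin{enumerate}
\item $S_t>2/\eta$ for all $t\le cm$, and $\sum_t(\cL(\Theta_t)-\cL^*)\ge cm$.
\item $|K(\Theta_\infty)-K_0|\ge c$ and $|\Theta_\infty-\Theta_0|\ge c\sqrt m$.
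\item If $\kappa=1$, then $2/\eta-C/\sqrt m\le\lambda_{\max}(\nabla^2\cL(\Theta_\infty))\le2/\eta$.
\end{enumerate}
\end{cor}

In particular, the order $m$ of the total excess risk in Theorem~\ref{thm:conv} is optimal above the threshold.

\begin{rem}
The width has to depend on $\eta$. Take $J=1$ in Example~\ref{ex:deep}, with $|x_i|\ge1$ and $f_i^*\ne0$. With $z=\max(w\cdot x_i,0)$ we have $|\nabla\phi_i|^2\ge z^6+a^2z^4\ge|\phi_i|^{3/2}$. By Jensen's inequality, every point with $f=f^*$ has sharpness at least $h_i|f_i^*|^{3/2}m^{-3/4}$. At fixed width, all these points are unstable for large $\eta$.
\end{rem}

\paragraph{Idea of the proof.}
We never identify the oscillation. Each unit takes steps of size $\eps=\eta/\sqrt m$, and these nearly cancel because the outputs stay bounded. After subtracting the oscillating part, a drift of size $\eps^2$ remains. Three facts control it.

First, the drift lowers the squared norm of every unit, up to a telescoping term and a small error. Summed over the units, the loss of norm dominates the accumulated excess risk. The initial norm is thus a budget for the total amount of oscillation.

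Second, a unit that responds to only one input follows a fixed curve whatever the oscillation is, and the budget limits how far it travels. These units keep the kernel nondegenerate. The argument is not circular, because the budget does not depend on the lower bound for the kernel.

Third, the drift commutes with the reflection $U$. The population of units therefore stays nearly symmetric. This removes the one term through which the other units could push the single-input units off their curves.

Table~\ref{tab} compares the results with the closest earlier ones.

\begin{table}[ht]
\centering\small
\caption{Convergence above the stability threshold when the minimum is attained.}\label{tab}
\smallskip
\begin{tabular}{|l|l|l|l|}
\hline
 & model & inputs & loss\\ \hline
Huang et al.\ \cite{huang} & two-layer linear & one & logistic, exponential\\ \hline
Ahn et al.\ \cite{ahn23} & product of two scalars & one & convex Lipschitz\\ \hline
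Song and Yun \cite{song} & two-layer linear; one neuron & one & convex Lipschitz; squared\\ \hline
MacDonald and Vidal \cite{mac26} & near a manifold of flat minima & many & squared\\ \hline
This work & wide nonlinear, random start & many & convex Lipschitz\\ \hline
\end{tabular}
\end{table}

\section{Discussion}

For convex Lipschitz losses, the networks studied here adapt their own sharpness to any learning rate. They do so by feature learning, in a parameterization that is lazy at small learning rates. For these networks, this answers the questions of \cite{huang} on convergence with many non-separable samples, with nonlinear activations and with SGD.

The results have limits. They are asymptotic in the width, and the value of $m_0$ from the proof is far too large for practice. In Model A the admissible temperature depends on $\eta$, whereas in Model B one fixed unit works for all $\eta$. We do not cover the exact ReLU, networks with several wide fully connected layers, the squared loss, or inputs that carry only a hard label. For SGD we prove convergence but no bound on the sharpness. We also make no claim about generalization.

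\begin{thebibliography}{99}\small
\bibitem{ahn23} K. Ahn, S. Bubeck, S. Chewi, Y. T. Lee, F. Suarez and Y. Zhang. Learning threshold neurons via the ``edge of stability''. NeurIPS, 2023.
\bibitem{ahn22} K. Ahn, J. Zhang and S. Sra. Understanding the unstable convergence of gradient descent. ICML, 2022.
\bibitem{berthier} R. Berthier. The multiple timescales of gradient descent on the edge of stability: a perturbative derivation of the central flow. arXiv:2609.01034, 2026.
\bibitem{block} H. D. Block and S. A. Levin. On the boundedness of an iterative procedure for solving a system of linear inequalities. Proc. Amer. Math. Soc. 26, 1970.
\bibitem{cai} Y. Cai, J. Wu, S. Mei, M. Lindsey and P. L. Bartlett. Large stepsize gradient descent for non-homogeneous two-layer networks: margin improvement and fast optimization. NeurIPS, 2024.
\bibitem{chizat18} L. Chizat and F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. NeurIPS, 2018.
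\bibitem{chizat19} L. Chizat, E. Oyallon and F. Bach. On lazy training in differentiable programming. NeurIPS, 2019.
\bibitem{cohen25} J. M. Cohen, A. Damian, A. Talwalkar, J. Z. Kolter and J. D. Lee. Understanding optimization in deep learning with central flows. ICLR, 2025.
\bibitem{cohen21} J. M. Cohen, S. Kaur, Y. Li, J. Z. Kolter and A. Talwalkar. Gradient descent on neural networks typically occurs at the edge of stability. ICLR, 2021.
\bibitem{damian} A. Damian, E. Nichani and J. D. Lee. Self-stabilization: the implicit bias of gradient descent at the edge of stability. ICLR, 2023.
\bibitem{du} S. S. Du, X. Zhai, B. P\'oczos and A. Singh. Gradient descent provably optimizes over-parameterized neural networks. ICLR, 2019.
\bibitem{emm} K. Emmanouilidis, Z. Xu, S. Tarmoun, L. MacDonald and R. Vidal. SGD with large learning rates: general analysis and improved rates. arXiv:2611.32762, 2026.
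\bibitem{fg} N. Fournier and A. Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. Probab. Theory Related Fields 162, 2015.
\bibitem{gan} E. Gan. Product-stability: provable convergence for gradient descent on the edge of stability. arXiv:2604.02653, 2026.
\bibitem{gess} B. Gess and D. Heydecker. Large spikes in stochastic gradient descent: a large-deviations view. arXiv:2603.10079, 2026.
\bibitem{huang} W. Huang, W. Du, R. Y. D. Xu and C. Liu. Implicit bias of deep linear networks in the large learning rate phase. arXiv:2011.12547, 2020.
\bibitem{jacot} A. Jacot, F. Gabriel and C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.
\bibitem{lee} J. D. Lee, M. Simchowitz, M. I. Jordan and B. Recht. Gradient descent only converges to minimizers. COLT, 2016.
\bibitem{lewkowycz} A. Lewkowycz, Y. Bahri, E. Dyer, J. Sohl-Dickstein and G. Gur-Ari. The large learning rate phase of deep learning: the catapult mechanism. arXiv:2003.02218, 2020.
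\bibitem{lyu} K. Lyu and J. Li. Gradient descent maximizes the margin of homogeneous neural networks. ICLR, 2020.
\bibitem{mac25} L. E. MacDonald, H. Min, L. Palma, S. Tarmoun, Z. Xu and R. Vidal. Convergence rates for gradient descent on the edge of stability in overparametrised least squares. NeurIPS, 2025.
\bibitem{mac26} L. E. MacDonald and R. Vidal. Dynamics of gradient descent with large step size near a manifold of flat minima. arXiv:2607.08380, 2026.
\bibitem{meltzer} D. Meltzer and J. Liu. Catapult dynamics and phase transitions in quadratic nets. arXiv:2301.07737, 2023.
\bibitem{meng} S. Y. Meng, A. Orvieto, D. Y. Cao and C. De Sa. Gradient descent on logistic regression with non-separable data and large step sizes. arXiv:2406.05033, 2024.
\bibitem{song} M. Song and C. Yun. Trajectory alignment: understanding the edge of stability phenomenon via bifurcation theory. NeurIPS, 2023.
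\bibitem{soudry} D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar and N. Srebro. The implicit bias of gradient descent on separable data. JMLR 19, 2018.
\bibitem{sussmann} H. J. Sussmann and W. Liu. Limits of highly oscillatory controls and the approximation of general paths by admissible trajectories. IEEE CDC, 1991.
\bibitem{wang} Y. Wang, M. Chen, T. Zhao and M. Tao. Large learning rate tames homogeneity: convergence and balancing effect. ICLR, 2022.
\bibitem{wu24} J. Wu, P. L. Bartlett, M. Telgarsky and B. Yu. Large stepsize gradient descent for logistic loss: non-monotonicity of the loss improves optimization efficiency. COLT, 2024.
\bibitem{wu23} J. Wu, V. Braverman and J. D. Lee. Implicit bias of gradient descent for logistic regression at the edge of stability. NeurIPS, 2023.
\bibitem{zhu} L. Zhu, C. Liu, A. Radhakrishnan and M. Belkin. Quadratic models for understanding catapult dynamics of neural networks. ICLR, 2024.
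\end{thebibliography}

\appendix
\section{Appendix}

We prove Proposition~\ref{prop:lin}, Theorems~\ref{thm:conv} and \ref{thm:sharp}, and Corollary~\ref{cor:cat}, in this order. Throughout,
\[
r_t=f(\Theta_t)-f^*,\qquad D_T=\sum_{t<T}r_t\cdot g_t,\qquad \beta=E\max_i\sup\ell_i'' .
\]
By Assumption~\ref{ass:loss}, $g_t$ is bounded, $g_{t,i}r_{t,i}\ge0$, and $|g_{t,i}|\le\beta|r_{t,i}|$. Also $\ell_i'$ is nondecreasing with positive slope at $f_i^*$. Hence, for some $c_\ell>0$,
\begin{equation}\label{eq:loss}
|g_t|^2\le\beta\,r_t\cdot g_t,\qquad |\ell_i'(f_i^*+z)|\ge c_\ell\min(|z|,1).
\end{equation}

\subsection{Outputs under a slowly varying kernel}

\begin{lem}\label{lem:fast}
Let $0<\lambda\le\Lambda$ and $R>0$. There is $A\ge1$, depending only on $\lambda,\Lambda,R,\eta,E$ and the losses, with the following property. Let $T\ge1$, let $r_0,\dots,r_T\in\R^n$ with $|r_0|\le R$, let $K_0,\dots,K_T$ be symmetric, and let $g_{t,i}=b_{t,i}\ell_i'(f_i^*+r_{t,i})$ with $b$ as in \eqref{eq:batch}. Suppose that for $t<T$,
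\begin{equation}\label{eq:slowK}
\lambda I\preceq K_t\preceq\Lambda I,\qquad |r_{t+1}-r_t+\eta K_tg_t|\le\omega_t|g_t|^2,\qquad |K_{t+1}-K_t|\le\omega_t|g_t|,
\end{equation}
where $0\le\omega_t\le1/A$. Then $K_T\succ0$, and the quantities
\[
u_t=(\eta K_t)^{-1}r_t,\qquad Q_t=r_t\cdot u_t\ge0,\qquad e_t=u_{t+1}-u_t+g_t
\]
satisfy:
\begin{enumerate}
\item[(a)] $|r_t|+|u_t|+Q_t\le A$ for $t\le T$, and $|g_t|+|u_t|+|u_{t+1}|\le A|r_t|$ for $t<T$;
\item[(b)] $|e_t|+|Q_{t+1}-Q_t+2r_t\cdot g_t-\eta\,g_t^\top K_tg_t|\le A\omega_t|r_t|^2$ for $t<T$;
\item[(c)] $\sum_{t\le T}|r_t|^2\le A(1+D_T)$.
\end{enumerate}
\end{lem}

\begin{proof}
Implied constants have the same dependence as $A$. Let $\omega=\max_t\omega_t$. For small $\omega$ we have $\frac\lambda2I\preceq K_T\preceq2\Lambda I$. Also $|r_{t+1}-r_t|=O(|g_t|)=O(\min(1,|r_t|))$, which gives the second part of (a). Next,
\[
e_t=\big[(\eta K_{t+1})^{-1}-(\eta K_t)^{-1}\big]r_{t+1}+(\eta K_t)^{-1}(r_{t+1}-r_t+\eta K_tg_t)=O(\omega_t|g_t||r_t|).
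\]
Therefore
\[
Q_{t+1}=r_{t+1}\cdot(u_t-g_t+e_t)=(r_t-\eta K_tg_t)\cdot(u_t-g_t)+O(\omega_t|g_t||r_t|^2).
\]
The product on the right equals $Q_t-2r_t\cdot g_t+\eta g_t^\top K_tg_t$. Since $g_t$ is bounded, (b) follows.

For $t+E\le T$ put $d_t=D_{t+E}-D_t$. For each $i$ there is $s\in[t,t+E)$ with $b_{s,i}\ge1/E$. By \eqref{eq:loss}, $\min(r_{s,i}^2,|r_{s,i}|)=O(d_t)$ and $|r_s-r_t|=O(\sqrt{d_t})$. Thus
\begin{equation}\label{eq:window}
|r_t|=O\big(\sqrt{d_t}+d_t\big).
\end{equation}
Sum (b) over the window, using \eqref{eq:window} and $|r_s-r_t|=O(1)$. This gives a constant $A_1$ with
\[
Q_{t+E}-Q_t\le A_1-|r_t|/A_1+A_1\omega|r_t|^2 .
\]
Choose $A_2$ such that $Q_0\le A_2$, and such that $|r_t|\le2A_1^2$ implies $Q_{t+E}\le A_2$. Require $\omega\le1/(\eta\Lambda A_2)$. If $Q_t\le A_2$, then $\omega|r_t|^2\le1$, so either $|r_t|\le2A_1^2$ or $Q_{t+E}\le Q_t$. In both cases $Q_{t+E}\le A_2$. By induction $Q_t\le A_2$ at all multiples of $E$ up to $T$. Since the steps of $r_t$ are bounded, (a) follows.

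Now $d_t$ is bounded, so \eqref{eq:window} gives $|r_t|^2=O(d_t)$. Summing over $t\le T-E$, and using (a) for the remaining terms, proves (c).
\end{proof}

The next lemma is standard \cite{lee,ahn22}. We prove it because our maps need not be invertible.

\begin{lem}\label{lem:unstable}
Let $G$ be a $C^1$ map of a Euclidean space to itself, with $DG$ symmetric everywhere and invertible almost everywhere. Then almost no orbit converges to a point at which $DG$ has an eigenvalue of modulus greater than $1$.
\end{lem}

\begin{proof}
Such a limit $z$ is a fixed point. Choose $\gamma>0$ so that each eigenvalue of $DG(z)$ has modulus at least $1+5\gamma$ or at most $1$, and split vectors accordingly as $y=y^u+y^s$. Let $B_z$ be an open ball around $z$ on which $|DG-DG(z)|\le\gamma$.

Suppose two points of $B_z$ have a difference $y$ with $|y^u|>|y^s|$. The difference $y_+$ of their images has $|y_+^u|\ge(1+3\gamma)|y^u|$ and $|y_+^s|\le(1+2\gamma)|y^u|$. The inequality persists and $|y^u|$ grows geometrically, so the two orbits cannot both stay in $B_z$. Hence the points whose orbits stay in $B_z$ lie on a Lipschitz graph over a proper subspace, which is a null set.

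Countably many of the balls cover all such $z$, and an orbit converging to such a point eventually stays in one of them. Finally, preimages of null sets under $G$ are null, since $G$ is a local diffeomorphism outside a closed null set.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lin}]
Part 1 is Lemma~\ref{lem:fast}(a) with $\omega_t=0$. For part 2, use the coordinates $K^{-1/2}f$, in which the Jacobian is $I-\eta K^{1/2}\operatorname{diag}(\ell_i''(f_i))K^{1/2}$. Its determinant is analytic. It is not identically zero, because boundedness of $\ell_i'$ forces $\inf\ell_i''=0$. So it is nonzero almost everywhere. At $f^*$ the Jacobian has an eigenvalue below $-1$. The risk tends to $\cL^*$ only if $f_t\to f^*$, so Lemma~\ref{lem:unstable} applies.
\end{proof}

\subsection{Two properties of a single unit}

Write $\jb\theta=(1+|\theta|^2)^{1/2}$, and $\phi_u=\sum_iu_i\phi_i$ for $u\in\R^n$. Define
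\[
v_{ik}=\nabla^2\phi_i\,\nabla\phi_k,\qquad \psi_{ikl}=v_{ik}\cdot\nabla\phi_l .
\]
Differentiating $\phi_i(U\theta)=-\phi_i(\theta)$ gives
\begin{equation}\label{eq:sym}
v_{ik}(U\theta)=Uv_{ik}(\theta),\qquad\psi_{ikl}(U\theta)=-\psi_{ikl}(\theta).
\end{equation}
The three activations of Model A are analytic, have bounded first three derivatives, and satisfy
\begin{equation}\label{eq:act}
|\sigma(y)-\max(y,0)|+|y|\,|\sigma'(y)-\mathbf 1_{y>0}|+|y\,\sigma''(y)|\longrightarrow0\quad\text{as }|y|\to\infty.
\end{equation}
We use nothing else about them. In particular $y\sigma'(y)-\sigma(y)$ is bounded, and as $\tau\to0$, $\sigma_\tau$ tends to ReLU in $C^2$ on compact sets not containing $0$. Conditions on $\tau$ below are void in Model B.

\begin{lem}[A corrected norm]\label{lem:V}
For every $\vartheta>0$ there is a $C^2$ function $V$ on $\R^p$, with $|\nabla^2V(\theta)|/\jb\theta$ bounded, such that for all small enough $\tau$ and all $\theta,i,k$,
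\[
\big|V(\theta)-|\theta|^2\big|\le\vartheta\jb\theta^2,\qquad
\big|\nabla V\cdot v_{ik}-2(L-1)\nabla\phi_i\cdot\nabla\phi_k\big|(\theta)\le\vartheta\jb\theta^2 .
\]
\end{lem}

\begin{proof}
In Model B take $V=|\theta|^2$. Both left sides vanish, by Euler's identity $\nabla^2\phi_i(\theta)\theta=(L-1)\nabla\phi_i(\theta)$.

In Model A we flatten $|w|^2$ across the hyperplanes $x_i^\perp$. Given $\varrho>0$, we construct a smooth function $q$ and a number $\varrho'>0$ such that
\begin{equation}\label{eq:q}
q(0)=0,\qquad|\nabla q(w)-2w|\le\varrho,\qquad x_i\cdot\nabla q(w)=0\ \text{ whenever }|x_i\cdot w|\le\varrho'.
\end{equation}
List the distinct intersections of nonempty families of these hyperplanes as $F_1,F_2,\dots$, in order of nondecreasing dimension. Let $P_s$ be the orthogonal projection onto $F_s^\perp$. Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. For small $t_s>0$, chosen successively, put
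\[
\Pi_s(w)=w-\chi(|P_sw|/t_s)\,P_sw,\qquad q_0(w)=|w|^2,\qquad q_s=q_{s-1}\circ\Pi_s,
\]
and let $q$ be the last $q_s$. Each $\Pi_s$ fixes $0$ and has bounded first and second derivatives. So $q(0)=0$, and $\nabla^2q$ grows at most linearly.

The matrix $D\Pi_s$ is symmetric and has the form $I+X_sP_s$. Here $|X_s|\le1+\sup|\chi'|$, and $X_s=0$ when $|P_sw|\ge t_s$. Hence $\varrho_s=\sup_w|\nabla q_s(w)-2w|$ satisfies
\[
\varrho_s\le(2+\sup|\chi'|)(\varrho_{s-1}+2t_s).
\]
This gives the second property in \eqref{eq:q} if all $t_s$ are small.

Call a function \emph{flat at $F_l$} if $P_l$ annihilates its gradient on some tube $\{|P_lw|<t\}$. Suppose $q_{s-1}$ is flat at $F_l$ for all $l<s$. The function $q_s$ is flat at $F_s$, since $\Pi_s=I-P_s$ on a tube around $F_s$. Let $l<s$. We claim that $q_s=q_{s-1}$ on $\{|P_lw|<t_s\}$ if $t_s$ is small. This is clear where $|P_sw|\ge t_s$. Otherwise $w$ is within $O(t_s)$ of $F_l\cap F_s$. This intersection is a proper subspace of $F_s$, so it equals $F_k$ for some $k<s$. The segment from $w$ to $\Pi_s(w)$ then lies in the flat tube around $F_k$ and has direction in $F_s^\perp\subset F_k^\perp$. So $q_{s-1}$ is constant on it, proving the claim. By induction $q$ is flat at every $F_l$, which completes \eqref{eq:q}.

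Put $V=a^2+q(w)$, so that $|V-|\theta|^2|\le\varrho|w|$. Write $z_i=w\cdot x_i$, and let $\sigma_i,\sigma_i',\sigma_i''$ be the values of $\sigma_\tau$ and its derivatives at $z_i$. Then
\[
\nabla\phi_k=(\sigma_k,\ a\sigma_k'x_k),\qquad
v_{ik}=\Big(a\sigma_i'\sigma_k'\,(x_i\cdot x_k),\ \big[\sigma_i'\sigma_k+a^2\sigma_i''\sigma_k'\,(x_i\cdot x_k)\big]x_i\Big),
\]
and so
\[
\nabla V\cdot v_{ik}-2\nabla\phi_i\cdot\nabla\phi_k
=\big[(x_i\cdot\nabla q)\sigma_i'-2\sigma_i\big]\sigma_k+\big[(x_i\cdot\nabla q)\sigma_i''\big]a^2\sigma_k'\,(x_i\cdot x_k).
\]
The first bracket is $2(z_i\sigma_i'-\sigma_i)+O(\varrho)=O(\tau+\varrho)$. The second vanishes if $|z_i|\le\varrho'$. Otherwise its modulus is at most
\[
(2+\varrho|x_i|/\varrho')\sup_{|y|\ge\varrho'/\tau}|y\sigma''(y)|,
\]
which tends to $0$ with $\tau$. Finally $\sigma_k=O(\jb\theta)$ and $\sigma_k'=O(1)$, uniformly in $\tau$. Choose $\varrho$ small, and then $\tau$ small.
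\end{proof}

\begin{lem}[Units that respond to one input]\label{lem:private}
For every $\bar s>0$ there are $\lambda,\bar d>0$ and, for each $i$, a closed ball $B_i$ with $\rho(B_i)>0$, a compact set $Z_i$, and a bounded Lipschitz vector field $\bar v_i$ on $\R^p$, all independent of $\tau$, such that:
\begin{enumerate}
\item[(a)] If $\dot z=-\frac12\bar v_i(z)$ and $z(0)\in B_i$, then $Z_i$ contains the closed ball of radius $\bar d$ around $z(s)$ for all $s\in[0,\bar s]$.
\item[(b)] For every $\vartheta>0$ and all small enough $\tau$, we have $|v_{kl}-\mathbf 1_{k=l=i}\,\bar v_i|\le\vartheta$ on $Z_i$ for all $i,k,l$.
\item[(c)] For all small enough $\tau$, $K(\Theta)\succeq\lambda I$ whenever each $Z_i$ contains at least $\rho(B_i)m/2$ units.
\end{enumerate}
\end{lem}

\begin{proof}
We first find pairwise disjoint open sets $O_i$ and functions $\bar\phi_i$ with $\nabla\bar\phi_i\ne0$ on $O_i$. Setting $\bar v_i=\nabla^2\bar\phi_i\nabla\bar\phi_i$, we also find closed balls $B_i$ of positive $\rho$-measure whose trajectories under $-\frac12\bar v_i$ stay in $O_i$ up to time $\bar s$.

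In Model A let $\bar\phi_i=a\,w\cdot x_i$. Let $w^\perp$ be the projection of $w$ onto $x_i^\perp$, and put
\[
O_i=\{(a,w):\ w\cdot x_i>0,\ \text{and }w\cdot x_k<0,\ w^\perp\cdot x_k<0\text{ for all }k\ne i\}.
\]
This open cone contains $(0,w_i^\circ+tx_i)$ for small $t>0$, so it contains a ball $B_i$ of positive measure. We have $\bar v_i=|x_i|^2(a,w-w^\perp)$. The flow multiplies $a$ and $w-w^\perp$ by $e^{-s|x_i|^2/2}$, so it preserves $O_i$. On compact subsets of $O_i$, \eqref{eq:act} gives $\phi_i\to\bar\phi_i$ and $\phi_k\to0$ for $k\ne i$, in $C^2$, as $\tau\to0$.

In Model B let $\bar\phi_i=\phi_i$. By homogeneity we may rescale $\theta_i^\circ$ into the region where the density is positive. Let $O$ be an open neighborhood of $\theta_i^\circ$ in that region on which $\phi_k=0$ for all $k\ne i$, and let $O_i=\{\theta\in O:\nabla\phi_i(\theta)\ne0\}$. The point $\theta_i^\circ$ is a zero of the locally Lipschitz field $\bar v_i$, so trajectories starting close enough to it stay in $O$ up to time $\bar s$. Along them, $\nabla\phi_i$ solves the linear equation $\frac{d}{ds}\nabla\phi_i=-\frac12(\nabla^2\phi_i)^2\nabla\phi_i$, so it stays nonzero if it starts nonzero. By Assumption~\ref{ass:data}, $O_i$ contains a ball $B_i$ of such starting points.

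In both models, let $Z_i$ be the closed $\bar d$-neighborhood of the compact set swept out by $B_i$ up to time $\bar s$, with $\bar d$ so small that $Z_i\subset O_i$. Replace $\bar v_i$ by a bounded Lipschitz extension of its restriction to $Z_i$. Then (a) and (b) hold.

Choose $\lambda$ with $\rho(B_i)|\nabla\bar\phi_i|^2\ge4\lambda$ on $Z_i$ for all $i$. For small $\tau$, the Gram matrix $(\nabla\phi_k\cdot\nabla\phi_l)_{k,l}$ at any point of $Z_i$ is within $\lambda$, in operator norm, of the matrix whose only nonzero entry is $|\nabla\bar\phi_i|^2$ in position $(i,i)$. The Gram matrices of the remaining units are positive semidefinite. Averaging gives $K\succeq2\lambda I-\lambda I$, which is (c).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:conv}}

\paragraph{Constants.}
Let $M=\E_\rho|\theta|^2$ and $\bar s=2\eta\beta M$. Take $\lambda,\bar d,B_i,Z_i,\bar v_i$ from Lemma~\ref{lem:private}. We will choose $\vartheta>0$ small, then $\tau_0$ so that Lemmas~\ref{lem:V} and \ref{lem:private} hold for $\tau\le\tau_0$, and finally $m_0$. To keep track of this order, we use two kinds of constant:
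\begin{itemize}
\item $A$ denotes constants that do not depend on $\vartheta$ or $\tau$.
\item $C$, $c>0$ and the constants in $O(\cdot)$ may depend on $\vartheta$ and $\tau$.
\end{itemize}
None depends on $m$, $j$, the time or the batch weights, and all may change from line to line. Put
\[
\eps=\eta/\sqrt m,\qquad N_j=\jb{\theta_{j,0}},\qquad\mu_t=\eps^2|r_t|^2 .
\]
The update \eqref{eq:gd} reads $\theta_{j,t+1}=\theta_{j,t}-\eps\nabla\phi_{g_t}(\theta_{j,t})$. On the ball $\{\jb\theta\le3N_j\}$,
\begin{equation}\label{eq:bounds}
|\nabla\phi_i|\le AN_j,\quad |\nabla^2\phi_i|+\operatorname{Lip}(\nabla^2\phi_i)\le CN_j,\quad
\operatorname{Lip}(v_{ik})\le CN_j^2,\quad\operatorname{Lip}(\psi_{ikl})\le CN_j^3 .
\end{equation}
In Model A this follows by differentiation. In Model B it holds because the $N_j$ are bounded.

\paragraph{The initial event.}
For a permutation $\pi$ of the units, define the asymmetry
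\[
\alpha_t=\Big(\frac1m\sum_j|\theta_{\pi(j),t}-U\theta_{j,t}|^2\Big)^{1/2}.
\]
For large $m$, the following hold together with probability at least $1-\nu$:
\begin{enumerate}
\item[(G1)] $|r_0|\le A$;
\item[(G2)] $|\Theta_0|^2\le\frac32Mm$ and $\frac1m\sum_je^{cN_j^2}\le C$;
\item[(G3)] each $B_i$ contains at least $\rho(B_i)m/2$ of the initial units, and $|K_0-\E K_0|\le m^{-1/3}$;
\item[(G4)] $\alpha_0\le m^{-c}$ for some $\pi$, which we now fix.
\end{enumerate}
Indeed, $f_i(\Theta_0)$ has mean zero by symmetry and variance $\E_\rho\phi_i^2\le A$. So (G1) holds with probability $1-\nu/2$ by Chebyshev's inequality. Properties (G2) and (G3) hold with probability tending to one, by the law of large numbers and Chebyshev's inequality.

For (G4) we use the following consequence of \cite[Theorem~1]{fg}. If a law $\rho$ on $\R^p$ has moments of all orders, then the empirical measure $\rho_m$ of $m$ samples satisfies $\E W_2^2(\rho_m,\rho)\le Cm^{-c}$, where $W_2$ is the quadratic Wasserstein distance. Since $\rho$ is $U$-invariant, $W_2(\rho_m,U\rho_m)\le2W_2(\rho_m,\rho)$. The distance on the left is attained by a permutation, by Birkhoff's theorem. Markov's inequality then gives (G4) with probability tending to one.

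The rest of the proof is deterministic. By (G2), $\frac1m\sum_jN_j^2\le A$, every fixed power of $N_j$ has average at most $C$, and $\max_jN_j^2\le C\log m$.

\paragraph{Induction.}
We show that for all $t$:
\begin{enumerate}
\item[(I1)] $\jb{\theta_{j,t}}\le2N_j$ for all $j$;
\item[(I2)] $D_t\le Mm/\eta$;
\item[(I3)] $\theta_{j,t}\in Z_i$ whenever $\theta_{j,0}\in B_i$.
\end{enumerate}
These hold at $t=0$. Let $T\ge1$ and assume them for all $t<T$. Steps 1--5 prove them at $T$, using only this hypothesis and (G1)--(G4). In particular, the constants do not change as $T$ grows.

\paragraph{Step 1: the outputs stay bounded.}
For $t<T$, Lemma~\ref{lem:private}(c) gives $K_t\succeq\lambda I$, and \eqref{eq:bounds} gives $K_t\preceq AI$. A step of unit $j$ has length $O(\eps|g_t|N_j)$, so $\jb{\theta_{j,T}}\le3N_j$ for large $m$. Let $\Psi_{ikl}=\frac1m\sum_j\psi_{ikl}(\theta_{j,t})$. Taylor expansion of each unit, using \eqref{eq:bounds}, gives
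\begin{align*}
r_{t+1,i}&=r_{t,i}-\eta(K_tg_t)_i+\frac{\eta\eps}2\sum_{k,l}g_{t,k}g_{t,l}\Psi_{ikl}+O(\eps^2|g_t|^3),\\
(K_{t+1})_{il}&=(K_t)_{il}-\eps\sum_kg_{t,k}(\Psi_{ikl}+\Psi_{lki})+O(\eps^2|g_t|^2).
\end{align*}
By \eqref{eq:sym}, \eqref{eq:bounds} and the Cauchy--Schwarz inequality,
\[
2|\Psi_{ikl}|=\Big|\frac1m\sum_j\big[\psi_{ikl}(\theta_{\pi(j),t})-\psi_{ikl}(U\theta_{j,t})\big]\Big|\le C\alpha_t .
\]
So \eqref{eq:slowK} holds with $\omega_t=C\eps(\alpha_t+\eps)$. By (I1), $\alpha_t\le C$, hence $\omega_t=O(\eps)$. Lemma~\ref{lem:fast} therefore applies for large $m$, and its constant does not depend on $\vartheta$ or $\tau$. In particular $D_T\le D_{T-1}+A\le2Mm/\eta$. By \eqref{eq:loss} and Lemma~\ref{lem:fast},
\begin{equation}\label{eq:budget}
\eps^2\sum_{t<T}|g_t|^2\le\eps^2\beta D_T\le\bar s,\qquad\sum_{t<T}\mu_t\le A,\qquad\mu_t\le A\eps^2 .
\end{equation}

\paragraph{Step 2: removing the oscillation.}
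With $u_t$ from Lemma~\ref{lem:fast}, define
\[
\xi_{j,t}=\theta_{j,t}-\eps\nabla\phi_{u_t}(\theta_{j,t})\quad(t\le T),\qquad
w_t=\sum_{i,k}u_{t+1,i}\,g_{t,k}\,v_{ik}\quad(t<T).
\]
Then $|\xi_{j,t}-\theta_{j,t}|\le C\eps N_j$. Since $u_t-g_t=u_{t+1}-e_t$,
\[
\xi_{j,t+1}-\xi_{j,t}=-\eps\big[\nabla\phi_{u_{t+1}}(\theta_{j,t+1})-\nabla\phi_{u_{t+1}}(\theta_{j,t})\big]-\eps\nabla\phi_{e_t}(\theta_{j,t}).
\]
Expanding the bracket and using Lemma~\ref{lem:fast}(a,b), we get
\begin{equation}\label{eq:xi}
\xi_{j,t+1}-\xi_{j,t}=\eps^2w_t(\theta_{j,t})+O\big(\mu_t(\alpha_t+\eps)N_j^3\big)=O(\mu_tN_j^3).
\end{equation}

\paragraph{Step 3: the symmetry persists.}
Let
\[
\delta_t=\eps+\Big(\frac1m\sum_j|\xi_{\pi(j),t}-U\xi_{j,t}|^2\Big)^{1/2}.
\]
Then $\alpha_t+\eps\le C\delta_t$ and $\delta_0\le Cm^{-c}$. Put $\bar N_j=\max(N_j,N_{\pi(j)})$. By \eqref{eq:sym} and \eqref{eq:bounds},
\[
\eps^2|w_t(\theta_{\pi(j),t})-Uw_t(\theta_{j,t})|\le C\mu_t\,\bar N_j^2\,|\theta_{\pi(j),t}-U\theta_{j,t}| .
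\]
For $Y\ge1$, split the units according to whether $\bar N_j^2\le Y$. For those with $\bar N_j^2>Y$, use $|\theta_{\pi(j),t}-U\theta_{j,t}|\le4\bar N_j$ and the exponential moment in (G2). The root mean square of $\bar N_j^2|\theta_{\pi(j),t}-U\theta_{j,t}|$ over all $j$ is then at most $Y\alpha_t+Ce^{-cY}$. By \eqref{eq:xi} and Minkowski's inequality,
\[
\delta_{t+1}\le\delta_t+C\mu_t\big(Y\delta_t+e^{-cY}\big).
\]
We may assume $c\le1$. As long as $\delta_t\le1/e$, take $Y=c^{-1}\log(1/\delta_t)$. This gives $\delta_{t+1}\le\delta_t(1+C\mu_t\log(1/\delta_t))$, and hence
\[
\log(1/\delta_{t+1})\ge(1-C\mu_t)\log(1/\delta_t).
\]
By \eqref{eq:budget}, the factors $1-C\mu_t$ lie in $[\frac12,1]$ for large $m$, and their product is bounded below by a positive constant. So $\delta_t\le\delta_0^{\,c}$, which stays below $1/e$ for large $m$. We conclude that
\begin{equation}\label{eq:alpha}
\alpha_t+\eps=O(m^{-c})\qquad\text{for all }t\le T.
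\end{equation}
Since $N_j^2\le C\log m$, we can now absorb powers of $N_j$ into $O(m^{-c})$ by decreasing $c$.

\paragraph{Step 4: the norm bounds the oscillation.}
Fix $j$ and drop it from $\theta_{j,t}$ and $\xi_{j,t}$. Take $V$ from Lemma~\ref{lem:V}. By \eqref{eq:xi}, \eqref{eq:alpha} and Taylor expansion,
\[
V(\xi_{t+1})-V(\xi_t)=\eps^2\,\nabla V(\theta_t)\cdot w_t(\theta_t)+O(m^{-c}\mu_t).
\]
By Lemma~\ref{lem:V}, the first term on the right is within $A\vartheta N_j^2\mu_t$ of
\[
2(L-1)\eps^2\,\nabla\phi_{u_{t+1}}(\theta_t)\cdot\nabla\phi_{g_t}(\theta_t).
\]
Since $u_{t+1}+g_t=u_t+e_t$ with $e_t=O(\eps|r_t|^2)$, expanding the square gives
\begin{align*}
2\nabla\phi_{u_{t+1}}(\theta_t)\cdot\nabla\phi_{g_t}(\theta_t)
={}&|\nabla\phi_{u_t}(\theta_t)|^2-|\nabla\phi_{u_{t+1}}(\theta_{t+1})|^2\\
&-|\nabla\phi_{g_t}(\theta_t)|^2+O(m^{-c}|r_t|^2).
\end{align*}
Here we also replaced $\theta_t$ by $\theta_{t+1}$ in the second term, at a cost $O(\eps N_j^3|r_t|^2)$. The first two terms telescope, and after multiplication by $\eps^2$ their sum over $t<T$ is $O(\eps^2N_j^2)$. Moreover $V(\xi_t)$ is within $9\vartheta N_j^2+O(m^{-c})$ of $|\theta_t|^2$ for $t\le T$. Summing over $t<T$ and using \eqref{eq:budget},
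\begin{equation}\label{eq:energy}
|\theta_{j,T}|^2+(L-1)\eps^2\sum_{t<T}|\nabla\phi_{g_t}(\theta_{j,t})|^2\le|\theta_{j,0}|^2+(A\vartheta+Cm^{-c})N_j^2 .
\end{equation}
For small $\vartheta$ and large $m$, this proves (I1) at time $T$.

Next sum \eqref{eq:energy} over $j$. We have $\eps^2\sum_j|\nabla\phi_{g_t}(\theta_{j,t})|^2=\eta^2g_t^\top K_tg_t$. By Lemma~\ref{lem:fast}(a,b) and \eqref{eq:budget},
\[
\eta\sum_{t<T}g_t^\top K_tg_t=2D_T+Q_T-Q_0+O\Big(\eps\sum_{t<T}|r_t|^2\Big)=2D_T+O(\sqrt m).
\]
Hence, for small $\vartheta$ and large $m$,
\[
2\eta(L-1)D_T\le|\Theta_0|^2+(A\vartheta+Cm^{-c})\,m\le2Mm .
\]
Since $L\ge2$, this proves (I2) at time $T$.

\paragraph{Step 5: the kernel stays nondegenerate.}
Let $\theta_{j,0}\in B_i$, and again drop $j$. For $t<T$ we have $\theta_t\in Z_i$. By \eqref{eq:xi}, \eqref{eq:alpha} and Lemma~\ref{lem:private}(b),
\[
\big|\xi_{t+1}-\xi_t-\eps^2u_{t+1,i}\,g_{t,i}\,\bar v_i(\theta_t)\big|\le(A\vartheta+Cm^{-c})\mu_t .
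\]
As in Step 4, $2u_{t+1,i}\,g_{t,i}=u_{t,i}^2-u_{t+1,i}^2-g_{t,i}^2+O(\eps|r_t|^2)$. Define
\[
\zeta_t=\xi_t+\tfrac12\eps^2u_{t,i}^2\,\bar v_i(\theta_t).
\]
Since $\bar v_i$ is bounded and Lipschitz, $|\zeta_t-\theta_t|=O(m^{-c})$ and
\[
\big|\zeta_{t+1}-\zeta_t+\tfrac12\eps^2g_{t,i}^2\,\bar v_i(\theta_t)\big|\le(A\vartheta+Cm^{-c})\mu_t .
\]
Let $z_t$ be the solution of $\dot z=-\frac12\bar v_i(z)$, $z(0)=\theta_0$, evaluated at time $\eps^2\sum_{s<t}g_{s,i}^2$. By \eqref{eq:budget}, this time is at most $\bar s$ for $t\le T$. We have $z_{t+1}-z_t=-\frac12\eps^2g_{t,i}^2\bar v_i(z_t)+O(\mu_t^2)$. Subtracting,
\[
|\zeta_{t+1}-z_{t+1}|\le(1+A\mu_t)\,|\zeta_t-z_t|+(A\vartheta+Cm^{-c})\mu_t .
\]
The discrete Gronwall inequality and \eqref{eq:budget} give $|\theta_T-z_T|\le A\vartheta+Cm^{-c}$. This is at most $\bar d$ for small $\vartheta$ and large $m$. By Lemma~\ref{lem:private}(a), $\theta_T\in Z_i$, which is (I3) at time $T$.

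The three smallness conditions on $\vartheta$ involve only $M$, $\bar d$ and constants of type $A$. They can therefore be imposed before $\tau_0$ and $m_0$ are chosen, and the induction is complete.

\paragraph{Conclusion.}
All the estimates now hold for every $t$. So $|r_t|\le A$ and $\sum_t|r_t|^2\le Am$. Since $\cL(\Theta_t)-\cL^*\le\frac\beta2|r_t|^2$, part 2 follows. For GD, convexity gives $\cL(\Theta_t)-\cL^*\le r_t\cdot g_t$, so part 3 follows from (I2) and $\E|\Theta_0|^2=Mm$.

By \eqref{eq:xi} and \eqref{eq:budget}, the increments of each $\xi_{j,t}$ are absolutely summable. Since $r_t\to0$, we have $u_t\to0$ and $\theta_{j,t}-\xi_{j,t}\to0$. Hence $\Theta_t$ converges to a point with $f=f^*$, which proves part 1. \qed

\subsection{Proofs of Theorem~\ref{thm:sharp} and Corollary~\ref{cor:cat}}

We consider GD on the event (G1)--(G4). The limit $S_\infty=\lim_tS_t$ equals $\lambda_{\max}(\nabla^2\cL(\Theta_\infty))$. By \eqref{eq:xi}, for $s<t\le\infty$ we have $|\theta_{j,t}-\theta_{j,s}|\le CN_j^3(\eps+\sum_{s\le k<t}\mu_k)$. With \eqref{eq:bounds} and the Cauchy--Schwarz inequality, this gives
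\begin{equation}\label{eq:Kmove}
|S_t-S_s|\le C|K_t-K_s|\le\frac{C}{\sqrt m}|\Theta_t-\Theta_s|\le C\Big(\eps+\sum_{s\le k<t}\mu_k\Big).
\end{equation}
Since $r_t$ is bounded, \eqref{eq:loss} also gives
\begin{equation}\label{eq:quad}
r_t\cdot g_t\ge\cL(\Theta_t)-\cL^*\ge c|r_t|^2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
\emph{Upper bound.} We check that $\det(I-\eta\nabla^2\cL)\ne0$ almost everywhere.

In Model A the determinant is analytic, so it suffices to show that it is not identically zero. Choose $\bar w$ with $\bar w\cdot x_k<0$ for all $k$: take $\sum_iw_i^\circ$ if $n\ge2$, and $-x_1$ if $n=1$. Set every unit to $(0,s\bar w)$. As $s\to\infty$, all $\nabla\phi_k$ and $\nabla^2\phi_k$ tend to $0$, so the determinant tends to $1$.

In Model B, homogeneity shows that for each $\Theta$ the matrix $\nabla^2\cL(s\Theta)$ is analytic in $s>0$. It tends to $0$ as $s\to0$, because $L>2$. So the determinant has only countably many zeros on each ray, and its zero set is null.

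If $S_\infty>2/\eta$, then the Jacobian of the GD map at $\Theta_\infty$ has an eigenvalue below $-1$. Since $\Theta_0$ has a density, Lemma~\ref{lem:unstable} shows that this has probability zero.

\emph{Lower bound.} By \eqref{eq:kappa},
\[
g_t^\top K_tg_t\le S_t\sum_i\frac{g_{t,i}^2}{h_i}\le\frac{S_t}\kappa\,r_t\cdot g_t .
\]
Lemma~\ref{lem:fast}(b) therefore gives
\[
Q_{t+1}-Q_t\le-\Big(2-\frac{\eta S_t}\kappa\Big)r_t\cdot g_t+C\eps|r_t|^2 .
\]
Put $S_*=2\kappa/\eta-C_1\eps$. By \eqref{eq:quad}, we can fix $C_1$ so large that $S_t\le S_*$ implies $Q_{t+1}-Q_t\le-\eps|r_t|^2$.

If $S_\infty\ge S_*$, we are done. Otherwise let $t_1$ be the smallest time such that $S_t\le S_*$ for all $t\ge t_1$. Then $\sum_{t\ge t_1}\mu_t\le\eps Q_{t_1}\le A\eps$, so $S_\infty\ge S_{t_1}-C\eps$ by \eqref{eq:Kmove}. If $t_1=0$, this reads $S_\infty\ge S_0-C\eps$. If $t_1>0$, then $S_{t_1-1}>S_*$, and \eqref{eq:Kmove} gives $S_{t_1}\ge S_*-C\eps$. In both cases the bound follows.
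\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cat}]
By (G3), $S_0\ge2/\eta+c$ for large $m$. By \eqref{eq:Kmove} and \eqref{eq:budget}, $|S_t-S_0|\le C(\eps+t\eps^2)$. So $S_t>2/\eta$ for $t\le cm$, with a smaller $c$.

By Theorem~\ref{thm:sharp}, $S_0-S_\infty\ge c$. Apply \eqref{eq:Kmove} with $s=0$ and $t=\infty$. Its first two inequalities give part 2. Its last inequality gives $\sum_t|r_t|^2\ge cm$, and \eqref{eq:quad} completes part 1. Part 3 is Theorem~\ref{thm:sharp} with $\kappa=1$ and $S_0>2/\eta$.
\end{proof}

\end{document}
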